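# ON THE SMALLEST REJECTION CONSTANT OF DEVROYE'S FOURIER BOUND IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the generation of a random vector in $\mathbb R^d$ with characteristic function $\phi$ by rejection from $\min(c,k/|x|^s)$, where $s>d$, and $(2\pi)^dc$ and $(2\pi)^dk$ are the $L^1$ norms of $\phi$ and $(-\Delta)^{s/2}\phi$. For $s=d+1$ and $d\to\infty$, the infimum over all distributions of the average number of iterations is asymptotic to $(2/\pi)^{3/2}\sqrt d/\beta$, where $\beta$ is Bernstein's constant. We obtain the exact asymptotics for every fixed $s-d$, and the infimum up to a power of $d$ for all $s>d$. For the isotropic stable law of index $\alpha$ and fixed $s-d\le\alpha$, the number of iterations is polynomially bounded in $d$ when $\alpha\le1$ and exponential when $\alpha>1$.

## 1. INTRODUCTION

Suppose that a random variable must be generated from its characteristic function $\phi$. Devroye [1] bounds the density by $\min(c,k/x^2)$, where $2\pi c=\int|\phi|$ and $2\pi k=\int|\phi''|$, and applies the *rejection* method. The average number of iterations is $A=4\sqrt{kc}$. It is small in his examples, and equals $4/\pi$ for the triangular characteristic function. The method was made automatic in Ref. [2]. Barabesi and Pratelli [3] adapted it to integer-valued variables and suggested exponents other than 2.

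These papers evaluate or bound $A$ for given distributions. In this note, we ask how small $A$ can be when we are free to choose the distribution. This measures the loss that is built into the bound itself. On the line, the answer is $4/\pi$ (Example 1). In $\mathbb R^d$, an integrable bound requires more than $d$ derivatives, and the rotation-invariant way to take them is through a power of the Laplacian. With $d+1$ derivatives, we will show that the counterpart of $4/\pi$ is asymptotic to
$$\Big(\frac2\pi\Big)^{3/2}\frac{\sqrt d}{\beta}\approx1.813\sqrt d .$$
Here $\beta=0.2801694\ldots$ is *Bernstein's constant*, the limit of $n$ times the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $n$ [4, 5].

When the density is allowed to change sign, our problem is that of the best constant in a Kolmogorov (or Gagliardo–Nirenberg) inequality; see Ref. [6] for the univariate theory. The closest multivariate work concerns the limiting case of infinitely many derivatives, in which the density vanishes off a ball. This is the problem of the Nikolskii constant. Dai, Gorbachev and Tikhonov [7] placed that infimum between $(e/2)^{d/2+o(d)}$ and $2^d$, and Gorbachev [8] found its exact asymptotics (see also Ref. [9]). We know of no corresponding results for finite orders.

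We estimate Mellin transforms of radial functions by the maximum principle in a strip. This technique comes from recent work on the sign uncertainty principle [10, 11]. To reach exact constants, we combine it with a limit problem for measures with a spectral gap. We also need a construction that keeps the nearly extremal functions nonnegative.

## 2. MAIN RESULTS

Throughout, $s>d$, $r=s-d$, $v_d$ is the volume of the unit ball, $N$ is standard normal, and $m(\sigma)=E|N|^\sigma$. The letter $C$ denotes absolute constants, and subscripts show what other constants depend on.

Let $X$ have an integrable characteristic function $\phi$ and continuous density $f$. By $(-\Delta)^{s/2}\phi$ we mean the Fourier transform of $|x|^sf(x)$. We assume that it is a finite measure, so that kinks in $\phi$ are allowed, as in Remark 5 of Ref. [1].

*Inequality 1.* Let $(2\pi)^dc=\int|\phi|$, and let $(2\pi)^dk$ be the total variation of $(-\Delta)^{s/2}\phi$. Then
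$$f(x)\le g(x)=\min\Big(c,\frac k{|x|^s}\Big),\qquad A=\int g=\frac sr\,v_d\,c^{r/s}k^{d/s}.\tag1$$

*Proof.* Apply Fourier inversion to $f$ and $|x|^sf$, and integrate $g$ in polar coordinates. ∎

*Algorithm*

(1) Generate independently $B$ uniform in the unit ball, and $V_1,V_2$ uniform $(0,1)$. Set $X\leftarrow(k/c)^{1/s}BV_1^{-1/r}$, which has density $g/A$.

(2) Return $X$ if $V_2\,g(X)\le f(X)$, where $f$ is obtained by inversion. If not, repeat from 1.

On the average, $A$ iterations are needed. Let $A^*(d,s)$ be the infimum of $A$ over all distributions on $\mathbb R^d$ with finite $c$ and $k$. Define
$$\ell(\tau)=\int_1^\infty\frac{\cos\xi\tau}{\xi^{r+1}}\,d\xi,\qquad\theta_r=\inf_F\ \sup_{\tau\in\mathbb R}|\ell(\tau)-F(\tau)|,$$
where $F$ ranges over the entire functions of exponential type at most 1. Bernstein proved that the uniform distance from $|\tau|$ to this class is $\beta$ (see Ref. [12]). Since
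$$\ell(\tau)+\frac\pi2|\tau|=1+\int_0^1\frac{1-\cos\xi\tau}{\xi^2}\,d\xi\qquad(r=1)$$
belongs to the class, we have $\theta_1=\pi\beta/2$.

**THEOREM 1.** *For every fixed $r>0$,*
$$\lim_{d\to\infty}\frac{A^*(d,d+r)}{d^{r/2}}=\frac{(2/\pi)^r}{r\,m(r)\,\theta_r}\in(0,\infty).$$
*In particular, $A^*(d,d+1)\sim(2/\pi)^{3/2}\sqrt d/\beta$.*

**THEOREM 2.** *For all $d\ge1$ and $s>d$,*
$$\frac{s}{(d+1)(r+1)}\,e^{L}\le A^*(d,s)\le Cd^{5/2}e^{L},\tag2$$
*where*
$$L=L(d,r)=\int_0^\infty\frac{(1-e^{-(d-1)u})(1-e^{-du})(1-e^{-ru})}{2u\sinh u\,(1+e^{-su})}\,du.$$
*If $d\to\infty$ and $s/d\to\lambda\in[1,\infty]$, then*
$$\frac1d\log A^*(d,s)\to\int_0^\infty\frac{(1-e^{-v})^2(1-e^{-(\lambda-1)v})}{2v^2(1+e^{-\lambda v})}\,dv.\tag3$$

The limit (3) increases from $0$ at $\lambda=1$ to $\log2$ at $\lambda=\infty$. We will prove Theorem 2 first.

### Radial functions

When $F(x)=\int e^{-it\cdot x}\nu(dt)$, let $\|F\|$ be the total variation of $\nu$. Thus $c=\|f\|$ and $k=\|G\|$, where $G=|x|^sf$. For any complex $f$ with finite $c,k$ and $\int f\neq0$, put $A=\int g/|\int f|$. Our lower bounds will hold in this generality, while our upper bounds use only $f\ge0$.

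Dilations and constant factors do not change $A$. When $\int f>0$, taking the real part and averaging over orthogonal maps cannot increase $A$. In the lower bounds, we may therefore assume that $f$ is real and radial, $\int f>0$ and $c=k=1$.

We write radial functions as functions of $\rho=|x|$. Let $U$ be the absolute value of one coordinate of a uniform point on the unit sphere, and let $\Omega(\rho)=E\cos\rho U$. For real radial $F$, the norm $\|F\|$ is the least total variation of a real measure $\mu$ with
$$F(\rho)=\int_{[0,\infty)}\Omega(\rho\tau)\,\mu(d\tau).\tag4$$
By Scheffé's theorem, $\Omega(z\sqrt d)\to e^{-z^2/2}$ uniformly in $z$ as $d\to\infty$.

Let $\tilde F(w)=\int_0^\infty F(\rho)\rho^{-w-1}d\rho$ be the Mellin transform. We always write $w=\sigma+iy$, and $\Sigma$ is the strip $|\sigma|\le1/2$. The integral $\tilde G(w)$ converges absolutely for $0<\sigma<s$. As $\int f=dv_d\tilde G(r)$,
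$$A=\frac s{dr}\cdot\frac{c^{r/s}k^{d/s}}{\tilde G(r)}.\tag5$$

For $\sigma>-1$, the beta integral and Malmstén's formula give
$$b(w):=EU^w=\frac{\Gamma(\frac{1+w}2)\Gamma(\frac d2)}{\Gamma(\frac12)\Gamma(\frac{d+w}2)}=\exp\int_0^\infty(e^{-wu}-1)\kappa(u)\frac{du}u,\tag6$$
where $\kappa(u)=(1-e^{-(d-1)u})/(2\sinh u)\le d/2$. Hence $b(w+2)=b(w)(1+w)/(d+w)$, and $d^{\sigma/2}b(\sigma)\to m(\sigma)$ as $d\to\infty$. Taking real parts in the exponent of (6), we get
$$\Big|\frac{b(-w)}{b(w)}\Big|\le\frac{b(-1/2)}{b(1/2)}\le C\sqrt d\qquad(w\in\Sigma).\tag7$$
For $d\ge5$ we have $\kappa(u)\ge e^{-u}+e^{-3u}$, and so
$$|b(w)|\le\frac{b(\sigma)}{1+y^2/(3+\sigma)^2}\qquad(\sigma\ge0).\tag8$$

The Mellin transform of $\cos\rho-1$ is $\Gamma(-w)\cos(\pi w/2)$. Therefore, for $0<\sigma<1$,
$$\widetilde{(\Omega-1)}(w)=-\frac{b(w)\gamma(w)}w,\qquad\gamma(w)=\Gamma(1-w)\cos\frac{\pi w}2.\tag9$$
Here $|\gamma(iy)|^2=(\pi y/2)\coth(\pi y/2)\le1+y^2$. By Stirling's formula, $1/C\le|\gamma(w)|\le C(1+|y|)$ on $\Sigma$.

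Finally, suppose that $H$ is analytic on $|\sigma|\le\delta$ with $|H(w)|\le M/(1+y^2)$. Let $q(\tau)=(2\pi)^{-1}\int H(iy)\tau^{-iy}dy$. Shifting the line of integration shows that
$$|q(\tau)|\le M\min(\tau,1/\tau)^\delta,\qquad\int_0^\infty\tau^wq(\tau)\frac{d\tau}\tau=H(w)\quad(|\sigma|<\delta).\tag{10}$$

**LEMMA 1.** *Let $S\ge d$. There is a random variable $Y>0$ such that $h(w)=EY^w$ is analytic and nonzero for $-1<\sigma<S+1$, and in this strip:*

(a) *$h(S-w)=h(w)$ and $|h(iy)|=|b(iy)|$. If $S=s$, then $h(r)=e^{-L}$.*

(b) *$|h(w)/b(w)|$ is at most $h(\sigma)/b(\sigma)$ when $\sigma\ge0$, and at most $e^{2|\sigma|}$ when $|\sigma|\le S/2$.*

(c) *If $d\to\infty$ and $S/d\to1$, then $h(w)/b(w)\to(\pi/2)^w$ for each fixed $w$.*

*Proof.* Let $\log Y$ be infinitely divisible, with
$$\log h(w)=\int_{-\infty}^\infty(e^{wu}-1)\frac{\kappa(|u|)}{|u|(1+e^{Su})}\,du.\tag{11}$$
The integral converges in the stated strip because $\kappa(u)=O(e^{-u})$. Combining $u$ with $-u$ and using (6), we find
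$$\log h(w)=-\int_0^\infty\frac{(1-e^{-wu})(1-e^{-(S-w)u})}{1+e^{-Su}}\kappa(u)\frac{du}u,$$
$$\log\frac{h(w)}{b(w)}=\int_0^\infty\frac{2\sinh wu}{1+e^{Su}}\kappa(u)\frac{du}u.$$
These formulas give (a). Since $\operatorname{Re}\sinh wu=\sinh\sigma u\cos yu$, they also give the first bound in (b). The real part of the last integral is at most $|\sigma|d/(S-|\sigma|)$ when $|\sigma|<S$, because $\kappa\le d/2$ and $\sinh t\le te^t$ for $t\ge0$. This gives the second bound.

For (c), put $u=v/d$. By dominated convergence, the last integral tends to
$$w\int_0^\infty\frac{1-e^{-v}}{1+e^v}\frac{dv}v=w\sum_{j\ge0}(-1)^j\log\frac{j+2}{j+1}=w\log\frac\pi2,$$
where we used Frullani's integral and Wallis' product. ∎

**LEMMA 2.** *Let $f$ be real and radial, with $c,k<\infty$. Then $w\tilde G(w)$ extends continuously to the imaginary axis, where*
$$|w\tilde G(w)|\le k\,|1+w|\,|b(w)|.\tag{12}$$
*If $c=k=1$ and $S=s$, then for $0<\sigma<s$,*
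$$|\tilde G(w)|\le\Big|1+\frac1w\Big|\,\Big|1+\frac1{s-w}\Big|\,|h(w)|.\tag{13}$$

*Proof.* Write $(F\star\chi)(\rho)=\int_0^\infty F(\rho/u)\chi(u)\,du/u$. Choose $\chi$, a polynomial times a Gaussian in $\log u$, so that $\tilde\chi(w)=w(s-w)e^{w^2}$. Since $\tilde\chi(0)=0$, the function $K=\Omega\star\chi$ equals $(\Omega-1)\star\chi$. By (9),
$$\tilde K(w)=-(s-w)e^{w^2}b(w)\gamma(w).$$
The right side is analytic and decreases rapidly on $\Sigma$. By (10), $K\in L^1(d\rho/\rho)$ and the formula holds on the imaginary axis.

Represent $G$ as in (4), with $\mu$ of total variation $k$. An atom at $0$ contributes nothing to $G\star\chi$, so
$$(G\star\chi)(\rho)=\int_{(0,\infty)}K(\rho\tau)\,\mu(d\tau).$$
This function is in $L^1(d\rho/\rho)$, and its transform at $iy$ has modulus at most $k|\tilde K(iy)|$.

As $\tilde\chi(s)=0$, the same argument applies to $\rho^{-s}(G\star\chi)=f\star(\rho^{-s}\chi)$. Thus $\tilde\chi\tilde G$ is bounded and continuous on $0\le\sigma\le s$. Moreover, $|w(s-w)\tilde G(w)|$ is at most $k|s+iy||b(iy)\gamma(iy)|$ on the left edge, and at most the same expression with $c$ in place of $k$ on the right edge. This proves (12).

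Let $c=k=1$. By Lemma 1(a), the function
$$\frac{w(s-w)\tilde G(w)}{(1+w)(1+s-w)h(w)}$$
has modulus at most 1 on both edges. It is $O(e^{2y^2})$ inside, since (11) gives $|\log h(w)|\le2|w|\int_0^\infty\kappa$. The Phragmén–Lindelöf theorem yields (13). ∎

**LEMMA 3.** *Let $0<\delta\le1/2$. Let $F$ be real and continuous on $(0,\infty)$, with $\tilde F$ absolutely convergent for $0<\sigma<\delta$. Suppose that $w\tilde F(w)/b(w)$ extends analytically to $|\sigma|\le\delta$, with modulus at most $M/(1+y^2)$. Then $F(0+)=0$ and $\|F\|\le CM/\delta$.*

*Proof.* Apply (10) to $H=-w\tilde F/(b\gamma)$. By (9), the continuous function $\int_0^\infty(\Omega(\rho\tau)-1)q(\tau)\,d\tau/\tau$ has transform $\tilde F$, and therefore equals $F$. Its norm is at most $2\int|q|\,d\tau/\tau\le CM/\delta$. ∎

*Proof of Theorem 2.* The lower bound follows from (5) and from (13) at $w=r$.

For the upper bound, take $S=s$. Let $V_1,V_2,V_3$ be i.i.d. uniform $(0,1)$ and independent of $Y$, and put
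$$G(\rho)=(s+1)^{-3}P\big(\rho Y>(V_1V_2V_3)^{1/(s+1)}\big),\qquad f=\rho^{-s}G\ge0.$$
Then
$$\tilde G(w)=\frac{h(w)}{w(1+s-w)^3}\quad(0<\sigma<s+1),\qquad\tilde f(w)=\frac{h(-w)}{(s+w)(1-w)^3}\quad(w\in\Sigma).$$
Lemma 3 with $\delta=1/2$, Lemma 1(b) and (7) give $k\le C/s$ and $c\le C\sqrt d/s$. Since $\tilde G(r)=e^{-L}/(r(1+d)^3)$, the upper bound follows from (5).

As $s\ge r+1$, (2) implies $\log A^*=L+O(\log d)$. Substituting $u=v/d$ in $L$ gives (3) by dominated convergence. ∎

### The limit problem

For a real measure $\mu$ on $[0,\infty)$ of total variation at most 1, put
$$\psi(\xi)=\int\cos(\xi\tau)\,\mu(d\tau),\qquad Q(z)=\int e^{-z^2\tau^2/2}\mu(d\tau)=E\psi(z|N|).$$
When $\psi$ vanishes near $0$, Fubini's theorem gives $\tilde Q(r)=m(r)\tilde\psi(r)$. Let $\mathcal M$ be the set of such measures for which $\psi=0$ on $[0,1]$.

**LEMMA 4.** *We have $|\tilde\psi(r)|\le\theta_r$ on $\mathcal M$. Some $\mu\in\mathcal M$ satisfies both $\tilde\psi(r)=\theta_r$ and $Q\ge0$.*

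*Proof.* On $\mathcal M$, $\tilde\psi(r)=\int\ell\,d\mu$. In the definition of $\theta_r$ we may take $F$ even and bounded. By the Paley–Wiener theorem, for small $\varepsilon>0$, the function
$$F((1-2\varepsilon)\tau)\Big(\frac{\sin\varepsilon\tau}{\varepsilon\tau}\Big)^2$$
is the cosine transform of a continuous function on $[0,1]$. Its $\mu$-integral is therefore zero. Letting $\varepsilon\to0$ gives $\int F\,d\mu=0$, and the first claim follows. Taking for $\psi$ a small smooth bump shows also that $\theta_r>0$.

For the second claim, we use classical facts on polynomial approximation [13]. Let $P_n$ be the best approximation to $\ell$ on $[-2n,2n]$ of degree at most $2n$, and let $e_n$ be its error. Then $|P_n|\le2/r$ on this interval. Bernstein's bound on the growth of a polynomial off an interval gives $|P_n(\zeta)|\le(2/r)e^{|\zeta|}$ for complex $\zeta$. By Montel's theorem, $\liminf e_n\ge\theta_r$.

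Now $P_n$ is a polynomial of degree at most $n$ in $\tau^2$. By Chebyshev's theorem, $\ell-P_n$ takes the values $\pm e_n$ alternately at points $0\le\tau_0<\dots<\tau_{n+1}$. Let $\mu_n$ have total variation 1, with masses at the $\tau_j$ that are a common positive multiple of
$$(-1)^{n+1}\prod_{i\ne j}(\tau_j^2-\tau_i^2)^{-1}.$$
Thus $\mu_n$ is a multiple of a divided difference in $\tau^2$. It annihilates even polynomials of degree at most $2n$, and its signs alternate, so $|\int\ell\,d\mu_n|=e_n$. The mean value theorem for divided differences gives $\int e^{-z^2\tau^2/2}d\mu_n>0$ for $z>0$.

A function that is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and sum of semi-axes $1/\xi$ is within $2M\xi^{2n+1}/(1-\xi)$ of a polynomial of degree $2n$ on $[-1,1]$. Applying this to $t\mapsto\cos(2n\xi t)$, we see that the cosine transform $\psi_n$ of $\mu_n$ satisfies
$$|\psi_n(\xi)|\le\frac{2\xi}{1-\xi}\big(\xi^2e^{1-\xi^2}\big)^n\to0\qquad(0<\xi<1).$$

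Let $\mu$ be a weak\* limit point of the $\mu_n$ in the dual of $C_0[0,\infty)$. This space contains $\ell$, the Gaussians, and the cosine transforms of all functions in $L^1(0,1)$. Hence $\mu\in\mathcal M$, $Q\ge0$ and $|\tilde\psi(r)|=\theta_r$. Finally, $\tilde\psi(r)=\tilde Q(r)/m(r)\ge0$. ∎

*Proof of Theorem 1, lower bound.* For each $d$, take any real radial $f$ with $c=k=1$, and put $Q_d(z)=G(z\sqrt d)$. Then $\tilde Q_d(r)=d^{r/2}\tilde G(r)$. By (5), it suffices to prove that
$$\limsup\tilde Q_d(r)\le(\pi/2)^rm(r)\theta_r.\tag{14}$$
Pass to a subsequence that attains the upper limit and along which the measures representing $G$ in (4) converge weak\* to some $\mu$. Since $\Omega(z\sqrt d)\to e^{-z^2/2}$ uniformly, $Q_d(z)\to Q(z)$ for every $z>0$.

Let $S=s$, $d\ge5$ and $1\le\sigma\le s-1$. Mellin inversion, (13), Lemma 1(b) and (8) give
$$|Q_d(z)|\le2(3+\sigma)\,d^{\sigma/2}h(\sigma)\,z^\sigma.\tag{15}$$
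By Lemma 1(c), $d^{\sigma/2}h(\sigma)\to(\pi/2)^\sigma m(\sigma)$. Taking $\sigma=r+1$ and recalling that $|Q_d|\le1$, we get $\tilde Q_d(r)\to\tilde Q(r)$ by dominated convergence.

We next show that $\psi$ vanishes on $[0,2/\pi]$. Take $\sigma=2n$ in (15) and use $m(2n)\le2^nn!$. In the limit,
$$|Q(z)|\le2(3+2n)\,2^nn!\,(\pi z/2)^{2n},$$
which is also true for $n=0$. Multiply by $(a/(2z^2))^n/n!$ and sum over $n$. This gives $|Q(z)|\le C_ae^{-a/(2z^2)}$ whenever $0<a<4/\pi^2$. Consequently,
$$D(p):=\int_0^\infty\psi(\xi)e^{-p\xi^2}d\xi=\tfrac12\sqrt{\pi/p}\;Q\big(1/\sqrt{2p}\big)$$
satisfies $|D(p)|\le C_ap^{-1/2}e^{-ap}$. For $\operatorname{Re}\zeta<0$,
$$\int_0^\infty\frac{\psi(\xi)}{\xi^2-\zeta}\,d\xi=\int_0^\infty e^{\zeta p}D(p)\,dp.$$
The left side is analytic off $[0,\infty)$, and the right side is analytic for $\operatorname{Re}\zeta<4/\pi^2$. So the left side has no jump across $(0,4/\pi^2)$. By Stieltjes inversion, $\psi=0$ on $[0,2/\pi]$.

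Lemma 4, applied to $\psi(2\xi/\pi)$, gives $\tilde\psi(r)\le(\pi/2)^r\theta_r$. This proves (14). ∎

*Proof of Theorem 1, upper bound.* Let $\mu$ be the extremal measure of Lemma 4, and fix $\varepsilon,\eta\in(0,1)$. Take $S=s+2$ and $d\ge3$. With the $V_i$ as before, put $Z=(V_1V_2V_3)^\varepsilon$ and $W=YZ$. Define
$$G_1(\rho)=E\psi(\rho W),\qquad G_2(\rho)=\Big(1+\frac d{\rho^2}\Big)P(\rho W>1),$$
and let $G=G_1+\eta G_2$, $f=\rho^{-s}G$. We have $EW^w=b(w)R(w)$, where by Lemma 1(b),
$$R(w)=\frac{h(w)}{b(w)(1+\varepsilon w)^3},\qquad|R(w)|\le\frac{C_\varepsilon}{(1+|y|)^3}\quad\Big(-\frac12\le\sigma\le\frac52\Big).$$

*The constant $k$.* Let $q_d$ correspond to $H=R$ in (10). By Lemma 1(c) and dominated convergence, $q_d\to q$ pointwise, where $q(\tau)\,d\tau/\tau$ is the law of $\pi Z/2$. The bound in (10) upgrades this to convergence in $L^1(d\tau/\tau)$.

Since $EW^{iy}=b(iy)R(iy)$, the law of $W$ is the multiplicative convolution of the law of $U$ with the signed measure $q_d(\tau)\,d\tau/\tau$. Therefore
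$$G_1(\rho)=\iint\Omega(\rho\tau u)\,\mu(du)\,q_d(\tau)\frac{d\tau}\tau,\tag{16}$$
and $\|G_1\|\le1+o(1)$. Next,
$$\frac{w\tilde G_2(w)}{b(w)}=R(w)+\frac w{w+2}\cdot\frac{d(1+w)}{d+w}\,R(w+2).$$
Lemma 3 gives $\|G_2\|\le C_\varepsilon$. Hence $k\le1+\eta C_\varepsilon+o(1)$.

*Nonnegativity.* As $|\psi|\le1$ and $\psi=0$ on $[0,1]$, we have $|G_1(\rho)|\le P(\rho W>1)$. So $G(\rho)\ge0$ when $\rho^2\le\eta d$.

When $\rho^2>\eta d$, we use the convergence of $W\sqrt d$ in distribution to $\pi Z|N|/2$:
$$G_2(\rho)\ge P(W\sqrt{\eta d}>1)\to P\big(\pi Z|N|\sqrt\eta>2\big)>0.$$
By (16), $G_1(z\sqrt d)\to EQ(\pi zZ/2)\ge0$ uniformly in $z$. Thus $G\ge0$ everywhere for large $d$.

*The constant $c$.* On $\Sigma$,
$$\tilde f(w)=\Big(\tilde\psi(s+w)+\frac\eta{s+w}\Big)EW^{s+w}+\frac{\eta d}{s+2+w}\,EW^{s+2+w},$$
and $|\tilde\psi(s+w)|\le1$. By Lemma 1(a), $h(s+w)=h(2-w)$ and $h(s+2+w)=h(-w)$. Both have modulus at most $C\sqrt d\,|b(w)|$, by Lemma 1(b), the inequality $|b(2-w)|\le|b(-w)|$, and (7). The corresponding moments of $Z$ have modulus at most $C_\varepsilon(1+|y|)^{-3}$. Lemma 3 gives $c\le C_\varepsilon d^{3/2}$, so $c^{r/s}\le1+o(1)$.

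*Conclusion.* For large $d$, $f$ is a positive multiple of a density, and
$$d^{r/2}\tilde G(r)\ge d^{r/2}\theta_rEW^r\to\frac{(\pi/2)^rm(r)\theta_r}{(1+\varepsilon r)^3}.$$
By (5),
$$\limsup\frac{A^*(d,d+r)}{d^{r/2}}\le(1+\eta C_\varepsilon)(1+\varepsilon r)^3\frac{(2/\pi)^r}{r\,m(r)\theta_r}.$$
Let $\eta\to0$, and then $\varepsilon\to0$. ∎

*Remark 1.* For large $d$, the best integer order is $s=d+1$. Indeed, $L$ increases with $r$, and by Lemma 1, $e^{L(d,r)}$ is of order $d^{r/2}$ for fixed $r$. Use (2) with $L\ge L(d,2)$ when $2\le r\le4$, and with $L\ge L(d,4)$ when $r\ge4$. This gives $A^*(d,s)\ge d/C$ for all $s\ge d+2$.

*Remark 2.* Multiplying $f$ by $e^{-\varepsilon|x|^2}$ increases neither $c$ nor $k$. The infimum is therefore unchanged if $(-\Delta)^{s/2}\phi$ must be an integrable function. As our lower bounds hold for complex $f$, we have also estimated the best constant in
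$$\sup|\phi|\le K_{d,s}\,\|\phi\|_{L^1}^{r/s}\,\|(-\Delta)^{s/2}\phi\|_{L^1}^{d/s}$$
for arbitrary functions $\phi$. Namely, both theorems hold with $sv_d/(r(2\pi)^dK_{d,s})$ in place of $A^*$. For instance,
$$K_{d,d+1}\sim(\pi/2)^{3/2}\beta\sqrt d\;v_d(2\pi)^{-d}.$$

## 3. EXAMPLES

*Example 1*

*The real line.* Let $d=1$ and $s=2$. Here the problem is an elementary Kolmogorov inequality, for which we claim no novelty. We may assume that $\phi$ is real and even. Let $a=\operatorname{ess\,sup}|\phi'|$. As $\phi'$ is odd and vanishes at infinity, its variation is at least $4a$. As $\phi(t)\ge1-a|t|$, we have $\int|\phi|\ge1/a$. Hence $A\ge4/\pi$, and the triangular characteristic function of Ref. [1] is optimal.

*Example 2*

*Stable laws.* On the line, the bound works well for both the normal and the Cauchy density [1]. In high dimensions they behave very differently.

**THEOREM 3.** *Let $\phi(t)=\exp(-|t|^\alpha)$ and $s=d+r$, where $0<r\le\alpha\le2$ are fixed. As $d\to\infty$,*
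$$\log A=\begin{cases}O(\log d),&\alpha\le1,\\[2pt]-d\log\sin\dfrac\pi{2\alpha}+O(\log d),&\alpha>1.\end{cases}$$

*Proof.* We have $dv_d\tilde G(w)=E|X|^{r-w}$. Writing $X$ as a normal scale mixture gives
$$E|X|^p=2^p\,\frac{\Gamma(\frac{d+p}2)\Gamma(1-\frac p\alpha)}{\Gamma(\frac d2)\Gamma(1-\frac p2)}\qquad(-d<\operatorname{Re}p<\alpha).$$
Since $c=(2\pi)^{-d}v_d\Gamma(1+d/\alpha)$, we have $\log(dv_dc)=O(d\log d)$. By (5),
$$\log A=\frac ds\log(dv_dk)+O(\log d).$$

The function $J(w)=wE|X|^{r-w}/b(w)$ continues analytically to a strip $|\sigma|\le\delta$, where $\delta\in(0,1/2]$ depends only on $r$ and $\alpha$. (If $r=\alpha<2$, the factor $w$ cancels a simple pole.) Put $\vartheta=\frac\pi2(1-\frac1\alpha)\le\frac\pi4$ and $|y|=d\tan\omega$, with $0\le\omega<\pi/2$. Stirling's formula gives, uniformly in the strip for $|y|\ge1$,
$$\log|J(w)|=d\,\big[(\vartheta-\omega)\tan\omega-\log\cos\omega\big]+O(\log(d+|y|)).$$
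The right side is also an upper bound for $|y|<1$.

When $|y|/d$ exceeds a suitable constant, the main term is at most $-|y|/2$, and it absorbs the error. So Lemma 3 shows that $k$ is finite, and together with (12) it gives
$$\sup_y\frac{|J(iy)|}{|1+iy|}\le dv_dk\le C_\delta\sup_{|\sigma|\le\delta}(1+y^2)|J(w)|.$$
The bracket above has derivative $(\vartheta-\omega)/\cos^2\omega$. Its maximum is $0$ when $\alpha\le1$, and $-\log\cos\vartheta=-\log\sin(\pi/(2\alpha))$ when $\alpha>1$. Since $A\ge1$, the theorem follows. ∎

With $s=d+1$, the Cauchy law thus needs polynomially many iterations, while the normal law needs $2^{d/2}$, up to a power of $d$.

*Example 3*

*Other derivatives.* Our lower bounds concern the constant $k$ of Inequality 1, and do not cover derivatives that depend on the direction of $x$. For the standard normal density, $n$ partial integrations in the direction of $x$ give
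$$|x|^nf(x)\le(2\pi)^{-d/2}E|He_n(N)|\le(2\pi)^{-d/2}\sqrt{n!},$$
where $He_n$ is the Hermite polynomial. Using this value of $k$ in (1), with $s=n=d+1$, gives $A=O(d^{3/4})$. For the normal law, the exponential loss in Theorem 3 is therefore due to the Laplacian and not to the shape of the dominating curve. We have not determined the smallest rejection constant for direction-dependent derivatives.
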